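# A SHORT PROOF OF MORVAI'S THEOREM ON THE EMPIRICAL LOG-OPTIMAL PORTFOLIO

Claude

*Autonomous unpublished manuscript*

We give a short proof that, for stationary ergodic returns with integrable logarithms, the empirical log-optimal portfolio almost surely has the growth rate of the best constant portfolio. The proof rests on one finite covering of the simplex and on Birkhoff's ergodic theorem.

## 1. Introduction

Consider a market of $m$ stocks. A trading day is described by a random vector $\mathbf X=(X^{(1)},\dots,X^{(m)})$, whose coordinate $X^{(j)}\ge 0$ is the factor by which money held in stock $j$ is multiplied. Write $\mathbf{bx}$ for the scalar product, put $\mathbf e=(1,\dots,1)$, and read inequalities between vectors coordinatewise. The portfolios form the simplex
$$B=\{\mathbf b\in\mathbb R^m:\ \mathbf b\ge \mathbf 0,\ \mathbf{be}=1\},$$
and a day spent in portfolio $\mathbf b$ multiplies the capital by $\mathbf{bX}$. A portfolio is log-optimal if it attains
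$$W^*=\sup_{\mathbf b\in B}E\ln\mathbf{bX}.$$
For stationary ergodic returns with integrable logarithms, $W^*$ is the largest growth rate of a constant portfolio. If the returns are also independent, no strategy based on the past has a larger rate. For background see [1]–[4].

Morvai [5] proved that in such a stationary ergodic market the rate $W^*$ is reached by holding, each day, the portfolio that would have done best so far. His proof has nine lemmas. It uses truncation, a one-sided uniform law of large numbers, a log-optimal portfolio of maximal support and the Kuhn–Tucker conditions. For independent returns, a modified selector is treated in [6], and consistent estimation of the log-optimal portfolio in [7].

The shortest other route we know is to adapt the argument that Györfi, Lugosi and Udina [8] use for kernel strategies. One extends the process to negative times and shows that the empirical distributions of the past converge weakly. One then invokes two further theorems: the continuity theorem of Algoet and Cover [3] for log-optimal returns, and Breiman's generalized ergodic theorem [9].

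The proof below needs none of these tools. We cover $B$ by finitely many boxes, and bound the return of every portfolio in a box by the returns of its two corners. The corners need not be portfolios. The same bounds first exclude the boxes around non-optimal points and then control the daily return in the remaining boxes. Thus the ergodic theorem is applied only to fixed vectors. Log-optimal portfolios that are not unique, or that lie on the boundary of $B$, need no separate treatment.

The ingredients have precedents. Excluding non-optimal points by a finite covering is Wald's method [10] for the consistency of maximum likelihood. Neighbourhoods of the form $\mathbf b\ge(1-\epsilon)\mathbf c$ are used by Blum and Kalai [11] in their analysis of universal portfolios. Lemma 1 is standard, see [2], [4]. The plan of first approaching the log-optimal set and then comparing returns comes from [5], as does the upper bound in (3). The simplification lies in letting one covering do both jobs.

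## 2. The empirical log-optimal portfolio

Let $\mathbf X_1,\mathbf X_2,\dots$ be the daily return vectors, each distributed as $\mathbf X$. For every nonzero vector $\mathbf q\ge\mathbf 0$, in $B$ or not, put
$$W_n(\mathbf q)=\frac1n\sum_{i=1}^n\ln\mathbf{qX}_i,\qquad W(\mathbf q)=E\ln\mathbf{qX}.$$
Let $\hat{\mathbf b}_0=\mathbf e/m$, and for $n\ge1$ let $\hat{\mathbf b}_n$ be any maximizer of $W_n$ over $B$. Ties may be broken arbitrarily. The capital after $n$ days is
$$\hat S_n=\prod_{i=1}^n\hat{\mathbf b}_{i-1}\mathbf X_i .$$

**THEOREM 1** (Morvai [5]). If $\mathbf X_1,\mathbf X_2,\dots$ is stationary and ergodic and $E|\ln X^{(j)}|<\infty$ for $j=1,\dots,m$, then
$$\lim_{n\to\infty}\frac1n\ln\hat S_n=W^*\qquad\text{a. s.}$$

We work under these hypotheses. In particular, all returns are positive a. s. Since $\mathbf{qX}/\mathbf{qe}$ is a weighted mean of the coordinates of $\mathbf X$,
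$$|\ln\mathbf{qX}|\le|\ln\mathbf{qe}|+\sum_{j=1}^m|\ln X^{(j)}|.$$
So $W$ is finite, and it is continuous by dominated convergence. Hence a log-optimal portfolio exists; fix one, $\mathbf b^*$. Birkhoff's theorem [12] says that $\frac1n\sum_{i=1}^n f(\mathbf X_i)\to Ef(\mathbf X)$ a. s. whenever $E|f(\mathbf X)|<\infty$. Therefore, for each fixed $\mathbf q$,
$$W_n(\mathbf q)\to W(\mathbf q)\qquad\text{a. s.}\tag{1}$$

*Lemma 1.* If $\mathbf c$ is log-optimal, then $\mathbf{cX}=\mathbf b^*\mathbf X$ a. s.

*Proof.* By strict concavity of the logarithm, the random variable
$$\ln\frac{\mathbf{cX}+\mathbf b^*\mathbf X}{2}-\frac{\ln\mathbf{cX}+\ln\mathbf b^*\mathbf X}{2}$$
is nonnegative and vanishes only when $\mathbf{cX}=\mathbf b^*\mathbf X$. Its expectation is $W\big((\mathbf c+\mathbf b^*)/2\big)-W^*\le0$, so it vanishes a. s. ∎

For $\mathbf c\in B$ and $\delta>0$, consider the box of all $\mathbf b\in B$ such that
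$$(1-\delta)\,\mathbf c\ \le\ \mathbf b\ \le\ \mathbf c+\delta\mathbf e.\tag{2}$$
It is a neighbourhood of $\mathbf c$ relative to $B$. Indeed, at $\mathbf b=\mathbf c$ all the inequalities are strict, except the lower ones in coordinates with $c_j=0$, and those hold throughout $B$.

*Lemma 2.* Let $0<\epsilon<1$. With probability one, for all sufficiently large $n$,
$$(1-\epsilon)\,\mathbf b^*\mathbf X_{n+1}\ \le\ \hat{\mathbf b}_n\mathbf X_{n+1}\ \le\ (\mathbf b^*+\epsilon\mathbf e)\mathbf X_{n+1}.\tag{3}$$

*Proof.* Give each $\mathbf c\in B$ a box (2). If $\mathbf c$ is log-optimal, take $\delta=\epsilon$. Otherwise use the continuity of $W$ to choose $\delta$ with $W(\mathbf c+\delta\mathbf e)<W^*$. By compactness, finitely many of these boxes cover $B$. Fix such a covering; it is not random.

Take a box of the covering whose $\mathbf c$ is not log-optimal. By (1), almost surely $W_n(\mathbf c+\delta\mathbf e)<W_n(\mathbf b^*)$ for all large $n$. For these $n$, every $\mathbf b$ in the box satisfies
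$$W_n(\mathbf b)\le W_n(\mathbf c+\delta\mathbf e)<W_n(\mathbf b^*),$$
so the box does not contain the maximizer $\hat{\mathbf b}_n$.

Thus, almost surely, for every large $n$ one of the finitely many log-optimal $\mathbf c$ of the covering satisfies
$$(1-\epsilon)\,\mathbf c\le\hat{\mathbf b}_n\le\mathbf c+\epsilon\mathbf e.$$
By Lemma 1, almost surely $\mathbf{cX}_{n+1}=\mathbf b^*\mathbf X_{n+1}$ for all these $\mathbf c$ and all $n$. Taking the scalar product with $\mathbf X_{n+1}$ gives (3). ∎

*Proof of Theorem 1.* Take logarithms in (3) and average over the days. The finitely many days on which (3) fails contribute finite terms, which do not affect the limits. By (1), almost surely
$$W^*+\ln(1-\epsilon)\le\liminf_{n\to\infty}\frac1n\ln\hat S_n\le\limsup_{n\to\infty}\frac1n\ln\hat S_n\le W(\mathbf b^*+\epsilon\mathbf e).$$
As $\epsilon\to0$ through the values $1/2,1/3,\dots$, both outer terms tend to $W^*$. ∎
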